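\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,stmaryrd}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bn}{\bm{n}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\Jh}{\mathscr{J}_h^n}
\newcommand{\Ah}{\mathscr{A}_h^n}

\title[Superconvergence and its limits for shape gradient flow]{Superconvergence and its limits for an unfitted finite element approximation of shape gradient flow}
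\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Gong, Ma and Zhang discretized the $H^1$ shape gradient flow of a planar Neumann tracking problem by cubic splines and cut finite elements of degree $k\ge2$ on a square grid. They bounded the $H^1$ errors of the flow map, the state, the adjoint state and the velocity by $C(\tau+h^k)$. We determine how far the spatial order can be raised for $C^\infty$ flows, under their restrictions on the step sizes. The last three errors are measured against Gauss--Lobatto interpolants, and the discrete velocity is extended by extrapolation. These three errors are $\mathcal O(\tau+h^{k+1/2})$. For $\tau=\mathcal O(h^{k+1/2})$, the velocity error is at least $ch^{k+1/2}$ whenever the boundary is noncritical and contains no line segment. The error of the flow map is always $\mathcal O(\tau)+o(h^k)$, and it is $\mathcal O(\tau+h^{k+1/2})$ under a transversality condition. However, for every integer $m\ge2$ we construct a smooth flow for which it is at least $ch^{k+1/m}$ when $\tau=\mathcal O(h^{k+1/2})$. Thus $k$ is the largest spatial order valid for all smooth flows, although each of them converges faster than $h^k$.

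{\bf Keywords:} Shape gradient flow, unfitted finite element method, superconvergence, lower bound, oscillatory integral

\section{Introduction}

A PDE-constrained shape optimization problem asks for a domain $\Omega$ that minimizes a functional such as
\[
J(\Gamma)=\frac12\int_\Omega|u-u_d|^2\D x,\qquad \Gamma=\partial\Omega,
\]
where $u$ solves a boundary value problem in $\Omega$. Shape gradient descent with small steps approximates a moving boundary problem, the shape gradient flow. The accuracy of a descent algorithm can therefore be studied through the numerical analysis of this flow.

Gong, Li and Rao \cite{GLR} carried out such an analysis for evolving finite elements. Gong, Ma and Zhang \cite{GMZ} proposed an unfitted alternative. It tracks the boundary by a cubic spline with control points at spacing $\eta$, and solves the equations by $Q_k$ elements on a fixed square grid. For $k\ge2$, $\tau=\mathcal O(h^k)$ and $\eta=\mathcal O(h^{k+1/2})$, their Theorem 4.1 states that
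\begin{equation}\label{old}
\|\be_\phi^n\|_{H^1(\Omega^0)}+\|e_u^n\|_{H^1(\Omega_h^n)}+\|e_p^n\|_{H^1(\Omega_h^n)}+\|\be_w^n\|_{H^1(\Omega_h^n)}\le C(\tau+h^k).
\end{equation}
Here $\be_\phi^n$ is the error of the flow map. The other three terms compare the discrete state, adjoint state and velocity with interpolants of the exact ones.

The scheme builds on the ghost penalty of Burman \cite{Burman} and on the spline tracking used by Ma, Zhang and Zheng \cite{MZZ} for prescribed velocities. Further unfitted methods with solution-driven boundaries have since been analyzed. Fern\'andez, Li and Olshanskii \cite{FLO} treated fluid--structure interaction, and Burman and Li \cite{BL} proved order $k\ge3$ in $H^1$ for a level-set method. We know of no published improvement of the order in \eqref{old}, and of no lower bound for its left-hand side.

Approximation theory does not provide such a lower bound, since none of the four terms is the distance from a smooth function to a finite element space. Indeed, on fitted rectangular meshes the Galerkin solution is one order closer to the Gauss--Lobatto interpolant than to the exact solution \cite{LZ,BoLi}. For linear cut elements and a stationary interface, Guo and Yang \cite{GY} proved a gain of half an order; see also \cite{GZ}. These results do not apply to the flow map, whose gradient integrates the full error $\nabla(\bw_h-\bw)$ along trajectories.

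In this paper we prove the following for $C^\infty$ flows, with Gauss--Lobatto interpolants and the extension of the discrete velocity described in Section 3. The lower bounds assume $\tau=\mathcal O(h^{k+1/2})$, which isolates the spatial error.
\begin{enumerate}
\item The last three terms of \eqref{old} are $\mathcal O(\tau+h^{k+1/2})$. The first is always $\mathcal O(\tau)+o(h^k)$. It is $\mathcal O(\tau+h^{k+1/2})$ if zero is a regular value of both velocity components as functions of space and time (Theorem \ref{thm:upper}).
\item The velocity error is at least $ch^{k+1/2}$ near any time at which the boundary is noncritical and contains no line segment (Theorem \ref{thm:barrier}).
\item For each integer $m\ge2$ there is a smooth flow whose flow map error is at least $ch^{k+1/m}$ (Theorem \ref{thm:example}). Hence $h^k$ in \eqref{old} cannot be replaced by $h^{k+\epsilon}$ for any fixed $\epsilon>0$.
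\end{enumerate}

The gain for the flow map occurs because the mesh does not move. A trajectory that crosses grid lines averages the oscillating interpolation error, much as in velocity averaging \cite{GLPS}. Averaging fails for motion parallel to the grid. We use Hopf's lemma to show that a shape gradient flow moves in this way only on a null set. In the other direction, we design the target $u_d$ so that one velocity component vanishes to order $m$ along a whole trajectory. Comparing domains through an auxiliary map and closing the estimates by induction are ideas taken from \cite{GLR,GMZ}, but we do not use \eqref{old} itself.

The positive constants $c$ and $C$ may depend on the exact flow, the data, $k$, and the parameters $\alpha$ and $C_0$ below. They never depend on $h$, $\tau$, $\eta$ or the time level. We write $|S|$ for the area of a set and $\triangle$ for the symmetric difference.

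Sections 2 and 3 recall the flow and its discretization. Section 4 proves the upper bounds. Section 5 contains the lower bounds and the examples, and Section 6 lists what remains open.

\section{PDE-constrained shape optimization problems}

Let $f,u_d\in C^\infty(\R^2)$, and let $\Omega^0$ be the interior of a $C^\infty$ Jordan curve $\Gamma^0$. The $H^1$ shape gradient flow of $J$ is the system \cite[(2.5)]{GMZ}
\begin{subequations}\label{flow}
\begin{align}
-\Delta u+u&=f&&\text{in }\Omega(t),&\partial_{\bn}u&=0&&\text{on }\Gamma(t),\\
-\Delta p+p&=u-u_d&&\text{in }\Omega(t),&\partial_{\bn}p&=0&&\text{on }\Gamma(t),\\
-\Delta\bw+\bw&=0&&\text{in }\Omega(t),&\partial_{\bn}\bw&=-g\bn&&\text{on }\Gamma(t),\label{flow-w}\\
\partial_t\bphi&=\bw\circ\bphi&&\text{in }\Omega^0,&\bphi(\cdot,0)&=\mathrm{id}.
\end{align}
\end{subequations}
Here $\Omega(t)=\bphi(\Omega^0,t)$ has boundary $\Gamma(t)$ and outward normal $\bn$, and the shape gradient is
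\[
g=\tfrac12|u-u_d|^2-\nabla u\cdot\nabla p-up+fp .
\]
The boundary $\Gamma(t)$ is \emph{critical} if $g=0$ on it, or equivalently if $\bw(\cdot,t)\equiv0$.

A \emph{smooth flow} is a solution on $[0,T]$ such that $\bphi,u,p,\bw$ are $C^\infty$ in $(x,t)$ up to the boundary, and each $\bphi(\cdot,t)$ is a diffeomorphism of $\overline{\Omega^0}$ onto $\overline{\Omega(t)}$. We fix smooth, compactly supported extensions of $u,p,\bw$. A smooth flow is \emph{transversal} if
\begin{equation}\label{transversal}
|w_i|+|\nabla w_i|+|\partial_tw_i|>0\quad\text{on }\overline{\Omega(t)},\qquad 0\le t\le T,\quad i=1,2.
\end{equation}
If the space-time Jacobian of $\bw$ has rank two at every zero of $\bw$, then the parametric transversality theorem gives \eqref{transversal} for almost every rotation of the axes.

It is convenient to treat the four scalar unknowns together. For $U=(u,p,w_1,w_2)$ put
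\begin{align*}
\sigma_u(U)&=\nabla u,& b_u(U)&=u-f,\\
\sigma_p(U)&=\nabla p,& b_p(U)&=p-u+u_d,\\
\sigma_{w_i}(U)&=\nabla w_i+\partial_iu\,\nabla p+\partial_ip\,\nabla u+g\nabla x_i,& b_{w_i}(U)&=w_i+p\,\partial_if-(u-u_d)\partial_iu_d .
\end{align*}
With the volume form of the shape derivative, the weak formulation \cite[(2.7)]{GMZ} reads
\begin{equation}\label{weak}
\int_{\Omega(t)}\sigma_v(U)\cdot\nabla\chi+b_v(U)\chi\D x=0\qquad\forall\chi\in H^1(\Omega(t)),\quad v\in\{u,p,w_1,w_2\}.
\end{equation}

\section{The unfitted finite element method}

Let $\tau=T/N$ and $t_n=n\tau$. A superscript $n$ on an exact quantity means evaluation at $t_n$.

\subsection{Interface tracking and finite element meshes}
Let $\gamma$ parametrize $\Gamma^0$ by arc length, and let the length of $\Gamma^0$ be an integer multiple of $\eta$. The control points are
\[
\bp_j^0=\gamma(j\eta),\qquad \bp_j^{n+1}=\bp_j^n+\tau\bw_h^n(\bp_j^n).
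\]
The curve $\Gamma_\eta^n$ is the periodic $C^2$ cubic spline through the points $\bp_j^n$, with knot spacings $|\bp_{j+1}^n-\bp_j^n|$. Its interior is $\Omega_\eta^n$.

The mesh consists of the closed squares of side $h$ with vertices in $h\mathbb Z^2$. An element is \emph{active} if it meets $\Omega_\eta^n$, and \emph{cut} if it is active and meets $\Gamma_\eta^n$. The interior of the union of the active elements is $\Omega_h^n$. The set $\mathcal E_{h,B}^n$ consists of the edges shared by two active elements of which at least one is cut. The space $V_h^n$ consists of the restrictions to $\Omega_h^n$ of continuous piecewise $Q_k$ functions.

\subsection{Fully discrete scheme}
For a fixed $\alpha>0$ define
\begin{align*}
\Jh(v,\chi)&=\alpha\sum_{E\in\mathcal E_{h,B}^n}\sum_{s=1}^kh^{2s-1}\int_E\llbracket\partial_{\bn}^sv\rrbracket\,\llbracket\partial_{\bn}^s\chi\rrbracket,\\
\Ah(v,\chi)&=\int_{\Omega_\eta^n}\nabla v\cdot\nabla\chi+v\chi\D x+\Jh(v,\chi),
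\end{align*}
where $\llbracket\cdot\rrbracket$ is the jump across $E$. The scheme \cite[(3.5)]{GMZ} determines $U_h^n=(u_h^n,p_h^n,\bw_h^n)\in(V_h^n)^4$ from
\begin{equation}\label{scheme}
\int_{\Omega_\eta^n}\sigma_v(U_h^n)\cdot\nabla\chi+b_v(U_h^n)\chi\D x+\Jh(v_h^n,\chi)=0\qquad\forall\chi\in V_h^n,
\end{equation}
for $v=u,p,w_1,w_2$. Solved in this order, these are linear problems for the form $\Ah$.

We use the standard ghost penalty estimate; see \cite[Lemma 4.2]{MZZ} and \cite[(3.8)]{GMZ}. Suppose that each cut element is joined to an element contained in $\Omega_\eta^n$ by a chain of boundedly many elements, with consecutive ones sharing an edge of $\mathcal E_{h,B}^n$. Then
\begin{equation}\label{coercive}
\|\chi\|_{H^1(\Omega_h^n)}^2\le C\Ah(\chi,\chi)\qquad\forall\chi\in V_h^n .
\end{equation}
The chain condition is verified in Lemma \ref{lem:geometry}.

The discrete flow map may require values of $\bw_h^n$ slightly outside $\Omega_h^n$. Let $\Omega_{h,+}^n$ be the union of all elements that touch an active element. We extend $\chi\in V_h^n$ to a continuous piecewise $Q_k$ function $\mathsf E\chi$ on $\Omega_{h,+}^n$ as follows: at each new node, evaluate the polynomial that represents $\chi$ on a nearest active element. Then
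\begin{equation}\label{discrete-map}
\bphi_h^0=\mathrm{id},\qquad\bphi_h^{n+1}=\bphi_h^n+\tau(\mathsf E\bw_h^n)\circ\bphi_h^n\quad\text{on }\overline{\Omega^0},
\end{equation}
so that $\bp_j^n=\bphi_h^n(\bp_j^0)$.

\begin{Remark}
In \cite{GMZ} the new nodal values are zero. We extrapolate because that extension is not uniformly bounded in $H^1$, as the constant function shows. The choice affects neither the control points nor $U_h^n$, and it does not affect trajectories that stay in the active elements. In particular, the lower bounds of Section 5 hold for both choices.
\end{Remark}

\section{Error Analysis}

Let $\hat v$ denote the $Q_k$ interpolant of $v$ at the tensor product Gauss--Lobatto nodes. For $k=2$ these are the usual Lagrange nodes. Let $\omega$ be the $1$-periodic Lipschitz function whose restriction to $[0,1]$ is the monic polynomial of degree $k+1$ vanishing at the Gauss--Lobatto points. On $(0,1)$, $\omega'$ is a multiple of the Legendre polynomial of degree $k$.

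The only monomials of degree at most $k+1$ outside $Q_k$ are $x_1^{k+1}$ and $x_2^{k+1}$. For smooth $v$, Taylor's theorem therefore gives, on each element,
\begin{equation}\label{interp}
v-\hat v=h^{k+1}\sum_{i=1}^2a_i[v]\,\omega\Big(\frac{x_i}h\Big)+r,\qquad a_i[v]=\frac{\partial_i^{k+1}v}{(k+1)!},
\end{equation}
with $|\nabla^sr|\le Ch^{k+2-s}$ for $0\le s\le k$. As in \cite{GMZ}, the errors are
\[
\be_\phi^n=\bphi_h^n-\bphi^n,\qquad e_u^n=u_h^n-\hat u^n,\qquad e_p^n=p_h^n-\hat p^n,\qquad\be_w^n=\bw_h^n-\hat\bw^n,
\]
and the parameters satisfy, for a fixed $C_0$,
\begin{equation}\label{parameters}
k\ge2,\qquad\tau\le C_0h^k,\qquad\eta\le C_0h^{k+1/2}.
\end{equation}

\begin{Theorem}\label{thm:upper}
Consider a smooth flow and assume \eqref{parameters}. For sufficiently small $h$ the scheme is well defined, and for $0\le n\le N$,
\begin{gather}
\|e_u^n\|_{H^1(\Omega_h^n)}+\|e_p^n\|_{H^1(\Omega_h^n)}+\|\be_w^n\|_{H^1(\Omega_h^n)}+|\Omega(t_n)\triangle\Omega_\eta^n|\le C(\tau+h^{k+1/2}),\label{upper1}\\
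\|\be_\phi^n\|_{H^1(\Omega^0)}\le C\tau+\varepsilon(h)h^k.\label{upper2}
\end{gather}
Here $\varepsilon(h)$ is independent of $\tau,\eta,n$ and tends to zero with $h$. If the flow is transversal, then $\varepsilon(h)\le Ch^{1/2}$.
\end{Theorem}

\begin{Remark}
By \eqref{interp}, $\nabla(v-\hat v)=\mathcal O(h^{k+1})$ at the $k\times k$ Gauss points of each element. Thus \eqref{upper1} also bounds the root mean square of the true gradient errors at these points. For $k\ge3$, equally spaced nodes give an interpolant that in general differs from $\hat v$ by order $h^k$ in $H^1$, and this hides the gain (cf.\ \cite{BoLi}).
\end{Remark}

For the proof we separate the part of $\be_\phi^n$ that is produced by interpolation. With $\bbF=\nabla\bphi$ and $\brho^n=\hat\bw^n-\bw^n$, set
\begin{equation}\label{split}
\btheta^n=\tau\,\bbF^n\sum_{l=0}^{n-1}(\bbF^{l+1})^{-1}\brho^l\circ\bphi_h^l,\qquad\bzeta^n=\be_\phi^n-\btheta^n .
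\end{equation}
We argue by induction on the property
\begin{equation}\label{induction}
\|\be_\phi^n\|_{W^{1,\infty}(\Omega^0)}\le h^{1/2},\qquad\|\bzeta^n\|_{H^1(\Omega^0)}\le h .
\end{equation}
Both functions vanish for $n=0$. In Subsections 4.1 and 4.2 we assume \eqref{induction} at all levels up to $n$. Then \eqref{interp} gives
\begin{equation}\label{theta}
\|\btheta^n\|_{L^\infty(\Omega^0)}+h\|\nabla\btheta^n\|_{L^\infty(\Omega^0)}\le Ch^{k+1}.
\end{equation}
So $\btheta^n$ may have a gradient of order $h^k$, but it displaces the boundary only by $\mathcal O(h^{k+1})$.

\subsection{The spline domain and the auxiliary map}
Define
\[
\bm\Psi^n=\bphi^n+\bzeta^n=\bphi_h^n-\btheta^n,\qquad\Omega_*^n=\bm\Psi^n(\Omega^0).
\]
Both $\bm\Psi^n$ and $\bphi_h^n$ are within $Ch^{1/2}$ of $\bphi^n$ in $W^{1,\infty}$. For small $h$ they are therefore uniformly bi-Lipschitz.

\begin{Lemma}\label{lem:geometry}
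For small $h$, the curves $\Gamma_\eta^n$, $\bphi_h^n(\Gamma^0)$ and $\partial\Omega_*^n$ are normal graphs over $\Gamma(t_n)$. Their height functions are $\mathcal O(h^{1/2})$ in $W^{1,\infty}$ and differ from each other by at most $Ch^{k+1}$. Moreover, \eqref{coercive} holds, and
\begin{equation}\label{extension}
\|\mathsf E\chi\|_{H^1(\Omega_{h,+}^n)}\le C\|\chi\|_{H^1(\Omega_h^n)},\qquad\|\mathsf E\hat\bw^n-\hat\bw^n\|_{H^1(\Omega_{h,+}^n)}\le Ch^{k+1/2}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $X=\bphi^n\circ\gamma$, $X_h=\bphi_h^n\circ\gamma$ and $\bm t_j=X'(j\eta)/|X'(j\eta)|$. By \eqref{induction}, the lengths $\ell_j$ and the unit directions $\bm d_j$ of the chords $\bp_{j+1}^n-\bp_j^n$ satisfy
\[
\ell_j/\eta=|X'(j\eta)|+\mathcal O(h^{1/2}),\qquad\bm d_j=\bm t_j+\mathcal O(h^{1/2}).
\]
The derivatives $\bm m_j$ of the spline at its knots solve
\[
\lambda_j\bm m_{j-1}+2\bm m_j+(1-\lambda_j)\bm m_{j+1}=3\lambda_j\bm d_{j-1}+3(1-\lambda_j)\bm d_j,\qquad\lambda_j=\frac{\ell_j}{\ell_{j-1}+\ell_j}.
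\]
Diagonal dominance gives $\bm m_j=\bm t_j+\mathcal O(h^{1/2})$. On the $j$th piece, the derivative of the spline is the quadratic with end values $\bm m_j,\bm m_{j+1}$ and mean $\bm d_j$. It is therefore also $\bm t_j+\mathcal O(h^{1/2})$.

Reparametrize this piece affinely over $[j\eta,(j+1)\eta]$, and call the resulting closed curve $X_\eta$. Then $|X_\eta'-X'|\le Ch^{1/2}$ and $X_\eta(j\eta)=X_h(j\eta)$, so
\[
|X_\eta-X_h|\le Ch^{1/2}\eta\le Ch^{k+1}.
\]
By \eqref{theta}, also $|\bm\Psi^n\circ\gamma-X_h|\le Ch^{k+1}$. In tubular coordinates around $X$, each of the three curves is an $\mathcal O(h^{1/2})$ perturbation of $s\mapsto(s,0)$ in $W^{1,\infty}$. Inverting the first coordinate proves the assertions about graphs.

It follows that, in a neighborhood of fixed size of any of its points, $\Gamma_\eta^n$ is a graph of slope at most $2$ over one coordinate axis. Moving inward along a row or a column joins a cut element to an uncut active one in boundedly many steps. This gives \eqref{coercive}.

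Moving inward and then across likewise joins any two active elements at distance $\mathcal O(h)$ by a bounded chain of active elements. Since $\mathsf E$ is local and preserves constants, Poincar\'e's inequality on these chains gives the first bound in \eqref{extension}. The second holds because $\mathsf E\hat\bw^n-\hat\bw^n$ has nodal values $\mathcal O(h^{k+1})$ and is supported on $\mathcal O(h^{-1})$ elements.
\end{proof}

In particular, $U_h^n$ exists, the closures of $\Omega_*^n$ and $\bphi_h^n(\Omega^0)$ lie in $\Omega_{h,+}^n$, and $\bphi_h^{n+1}$ is defined. The set $\Omega_\eta^n\triangle\Omega_*^n$ meets $\mathcal O(h^{-1})$ elements $K$, and
\begin{equation}\label{sliver}
|K\cap(\Omega_\eta^n\triangle\Omega_*^n)|\le Ch^{k+2}.
\end{equation}

\subsection{Consistency estimate}
The residual of the exact solution on the spline domain is
\[
R_v^n(\chi)=\int_{\Omega_\eta^n}\sigma_v(U^n)\cdot\nabla\chi+b_v(U^n)\chi\D x .
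\]

\begin{Lemma}\label{lem:residual}
For every $\chi\in H^1(\Omega_\eta^n\cup\Omega_*^n)$,
\[
|R_v^n(\chi)|\le C\|\bzeta^n\|_{H^1(\Omega^0)}\|\chi\|_{H^1(\Omega_*^n)}+C\int_{\Omega_\eta^n\triangle\Omega_*^n}|\chi|+|\nabla\chi|\D x .
\]
\end{Lemma}

\begin{proof}
Write $\sigma=\sigma_v(U^n)$ and $b=b_v(U^n)$. Replacing $\Omega_\eta^n$ by $\Omega_*^n$ costs the last term. With $\bm T=\bm\Psi^n\circ(\bphi^n)^{-1}$ and $\tilde\chi=\chi\circ\bm T$, the integral over $\Omega_*^n$ equals
\[
\int_{\Omega(t_n)}\Big((\nabla\bm T)^{-1}(\sigma\circ\bm T)\cdot\nabla\tilde\chi+(b\circ\bm T)\tilde\chi\Big)\det\nabla\bm T\D x .
\]
The coefficients of $\nabla\tilde\chi$ and $\tilde\chi$ differ from $\sigma$ and $b$ by at most $C(|\bm T-\mathrm{id}|+|\nabla\bm T-\mathbb I|)$. Since $\bm T-\mathrm{id}=\bzeta^n\circ(\bphi^n)^{-1}$, subtracting \eqref{weak} with test function $\tilde\chi$ finishes the proof.
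\end{proof}

The next lemma adapts the classical cancellation on rectangles \cite{LZ} to the cut domain, where half an order is lost as in \cite{GY}. Mixed derivatives are needed because they occur in $\sigma_{w_i}$.

\begin{Lemma}\label{lem:cancel}
Let $v$ and $q$ be smooth and $i,j\in\{1,2\}$. For all $\chi\in V_h^n$,
\[
\Big|\int_{\Omega_\eta^n}q\,\partial_i(v-\hat v)\,\partial_j\chi\D x\Big|+|\Jh(\hat v,\chi)|\le Ch^{k+1/2}\|\chi\|_{H^1(\Omega_h^n)} .
\]
\end{Lemma}

\begin{proof}
By \eqref{interp} we may replace $q\,\partial_i(v-\hat v)$ by $h^k\tilde q\,\omega'(x_i/h)$, where $\tilde q=q\,a_i[v]$. Let $S$ be the $2h$-neighborhood of $\Gamma_\eta^n$, so that $|S|\le Ch$.

Suppose that $i=j$. On an uncut element, $\omega'(x_i/h)$ is orthogonal to $\partial_i\chi$, which has degree at most $k-1$ in $x_i$. Freezing $\tilde q$ on each such element bounds their total contribution by $Ch^{k+1}\|\chi\|_{H^1}$. The cut elements contribute at most $Ch^k|S|^{1/2}\|\chi\|_{H^1}$.

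Suppose that $i\ne j$, and put
\[
z=h^{k+1}\,\tilde q\,\omega(x_i/h)\min\{1,h^{-1}\operatorname{dist}(x,\Gamma_\eta^n)\}\in H_0^1(\Omega_\eta^n).
\]
Then $\int\partial_iz\,\partial_j\chi=\int\partial_jz\,\partial_i\chi$ over $\Omega_\eta^n$, and
\[
|\partial_iz-h^k\tilde q\,\omega'(x_i/h)|+|\partial_jz|\le Ch^{k+1}+Ch^k\mathbf 1_S .
\]
The right-hand side is $\mathcal O(h^{k+1/2})$ in $L^2$, which gives the bound in this case too.

Finally, $|\llbracket\partial_{\bn}^s\hat v\rrbracket|\le Ch^{k+1-s}$ and $\|\nabla^s\chi\|_{L^\infty(K)}\le Ch^{-s}|\chi|_{H^1(K)}$. An edge $K\cap K'$ thus contributes at most $Ch^{k+1}|\chi|_{H^1(K\cup K')}$ to $\Jh(\hat v,\chi)$. There are $\mathcal O(h^{-1})$ such edges, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $d_v^n(\chi)$ be the left-hand side of \eqref{scheme} with $\hat U^n$ in place of $U_h^n$. Up to $\mathcal O(h^{k+1})$, the difference $\sigma_v(\hat U^n)-\sigma_v(U^n)$ is a linear combination of first derivatives of $\hat U^n-U^n$ with smooth coefficients. Also $b_v(\hat U^n)-b_v(U^n)=\mathcal O(h^{k+1})$. Hence Lemma \ref{lem:cancel} bounds $d_v^n(\chi)-R_v^n(\chi)$.

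To bound $R_v^n(\chi)$, apply Lemma \ref{lem:residual} to $\mathsf E\chi$. By \eqref{sliver} and an inverse inequality, its last term is at most $Ch^{k+1}\sum_K\|\mathsf E\chi\|_{H^1(K)}$, with a sum over $\mathcal O(h^{-1})$ elements. Altogether,
\begin{equation}\label{consistency}
|d_v^n(\chi)|\le C\big(h^{k+1/2}+\|\bzeta^n\|_{H^1(\Omega^0)}\big)\|\chi\|_{H^1(\Omega_h^n)}\qquad\forall\chi\in V_h^n .
\end{equation}

\subsection{Stability estimate}

\begin{Lemma}\label{lem:stability}
For small $h$, \eqref{induction} holds for all $n\le N$, and
\begin{align}
\|U_h^n-\hat U^n\|_{H^1(\Omega_h^n)}+h\|\be_\phi^n\|_{W^{1,\infty}(\Omega^0)}&\le C(\tau+h^{k+1/2}),\label{stab1}\\
\|\bzeta^n\|_{H^1(\Omega^0)}&\le Ct_n(\tau+h^{k+1/2}).\label{stab2}
\end{align}
\end{Lemma}

\begin{proof}
Assume \eqref{induction} for $n\le n_0$, and put $\kappa_n=h^{k+1/2}+\|\bzeta^n\|_{H^1(\Omega^0)}\le2h$. The first two error equations are
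\[
\Ah(e_u^n,\chi)=-d_u^n(\chi),\qquad\Ah(e_p^n,\chi)=\int_{\Omega_\eta^n}e_u^n\chi\D x-d_p^n(\chi).
\]
By \eqref{coercive} and \eqref{consistency}, $e_u^n$ and $e_p^n$ are $\mathcal O(\kappa_n)$ in $H^1(\Omega_h^n)$. An inverse inequality then bounds $u_h^n$ and $p_h^n$ in $W^{1,\infty}$. Consequently,
\[
|\Ah(e_{w_i}^n,\chi)+d_{w_i}^n(\chi)|\le C\big(\|e_u^n\|_{H^1}+\|e_p^n\|_{H^1}\big)\|\chi\|_{H^1}.
\]
Writing $\tilde\be_w^n=\mathsf E\bw_h^n-\hat\bw^n$ and using \eqref{extension}, we obtain
\begin{equation}\label{elliptic}
\|U_h^n-\hat U^n\|_{H^1(\Omega_h^n)}+\|\tilde\be_w^n\|_{H^1(\Omega_{h,+}^n)}\le C\kappa_n,\qquad n\le n_0.
\end{equation}

For $n\le n_0$ with $n<N$, \eqref{discrete-map} and Taylor's theorem give
\begin{equation}\label{recursion}
\be_\phi^{n+1}=\be_\phi^n+\tau\big[(\tilde\be_w^n+\brho^n)\circ\bphi_h^n+\bw^n\circ\bphi_h^n-\bw^n\circ\bphi^n\big]+\mathcal O(\tau^2).
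\end{equation}
Since $\partial_t\bbF=(\nabla\bw\circ\bphi)\bbF$, definition \eqref{split} gives
\[
\btheta^{n+1}=\btheta^n+\tau\big[(\nabla\bw^n\circ\bphi^n)\btheta^n+\brho^n\circ\bphi_h^n\big]+\mathcal O(\tau^2).
\]
Both remainders are measured in $W^{1,\infty}(\Omega^0)$. Subtraction removes $\brho^n$:
\[
\bzeta^{n+1}=\bzeta^n+\tau\big[\tilde\be_w^n\circ\bphi_h^n+(\nabla\bw^n\circ\bphi^n)\bzeta^n+\bm Q^n\big]+\mathcal O(\tau^2),
\]
where $\bm Q^n=\int_0^1(1-s)\nabla^2\bw^n(\bphi^n+s\be_\phi^n)[\be_\phi^n,\be_\phi^n]\D s$. By \eqref{induction} and \eqref{theta},
\[
|\bm Q^n|+|\nabla\bm Q^n|\le C|\be_\phi^n|\le C(|\bzeta^n|+h^{k+1}).
\]
Together with \eqref{elliptic} and a change of variables, this yields
\[
\|\bzeta^{n+1}\|_{H^1}\le(1+C\tau)\|\bzeta^n\|_{H^1}+C\tau(\tau+h^{k+1/2}).
\]
Gronwall's inequality proves \eqref{stab2} up to the level $\min\{n_0+1,N\}$.

Next, \eqref{elliptic} and an inverse inequality give $\|\tilde\be_w^n\|_{W^{1,\infty}}\le Ch^{-1}(\tau+h^{k+1/2})$. So \eqref{recursion} implies
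\[
\|\be_\phi^{n+1}\|_{W^{1,\infty}}\le(1+C\tau)\|\be_\phi^n\|_{W^{1,\infty}}+C\tau h^{-1}(\tau+h^{k+1/2}),
\]
and the bound on $\be_\phi^n$ in \eqref{stab1} follows up to the same level. The constants do not depend on $n_0$, and $\tau+h^{k+1/2}\le Ch^2$. Hence \eqref{induction} propagates when $h$ is small. The rest of \eqref{stab1} follows from \eqref{elliptic}.
\end{proof}

\subsection{Estimate for $\be_\phi^n$ by averaging along trajectories}
For $i=1,2$ define, in terms of the exact flow alone,
\[
\bbG_i(x,t)=\int_0^t\omega'\Big(\frac{\phi_i(x,s)}h\Big)\bbB_i(x,s)\D s,\qquad\bbB_i=\bbF^{-1}(a_i[\bw]\circ\bphi)(\nabla\phi_i)^\top .
\]

\begin{Lemma}\label{lem:expansion}
For $0\le n\le N$,
\[
\big\|\nabla\be_\phi^n+h^k\,\bbF^n(\bbG_1+\bbG_2)(\cdot,t_n)\big\|_{L^2(\Omega^0)}\le Ct_n(\tau+h^{k+1/2}).
\]
\end{Lemma}

\begin{proof}
By \eqref{stab2} it suffices to treat $\nabla\btheta^n$. In \eqref{split}, derivatives that fall on $\bbF^n$ or $(\bbF^{l+1})^{-1}$ contribute $\mathcal O(t_nh^{k+1})$. For $s\in[t_l,t_{l+1}]$, \eqref{interp} and \eqref{induction} give
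\[
(\bbF^{l+1})^{-1}\nabla(\brho^l\circ\bphi_h^l)=-h^k\sum_{i=1}^2\omega'(\phi_{h,i}^l/h)\,\bbB_i(\cdot,s)+\mathcal O(h^{k+1/2})\quad\text{a.e.}
\]

It remains to replace $\phi_{h,i}^l$ by $\phi_i(\cdot,s)$ inside $\omega'$, which may jump at the integers. Their difference $y$ satisfies $\|y\|_{L^2}\le C(\tau+h^{k+1/2})$, by \eqref{theta} and \eqref{stab2}. The set where $|y|>h^2$ has area at most $h^{-4}\|y\|_{L^2}^2$. The set where $\operatorname{dist}(\phi_i(\cdot,s),h\mathbb Z)\le h^2$ has area at most $Ch$. Elsewhere the two values of $\omega'$ differ by at most $Ch$. Since $k\ge2$,
\[
h^k\|\omega'(\phi_{h,i}^l/h)-\omega'(\phi_i(\cdot,s)/h)\|_{L^2}\le Ch^{k-2}\|y\|_{L^2}+Ch^{k+1/2}\le C(\tau+h^{k+1/2}).
\]
Integration in $s$ completes the proof.
\end{proof}

For a general velocity field, such as a shear parallel to the grid, $\bbG_i$ need not tend to zero. The boundary condition in \eqref{flow-w} excludes this behavior.

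\begin{Lemma}\label{lem:hopf}
For a smooth flow and $i=1,2$, there are at most countably many times $t$ at which $w_i(\cdot,t)\equiv0$ but $\bw(\cdot,t)\not\equiv0$ in $\Omega(t)$.
\end{Lemma}

\begin{proof}
Take $i=1$. We show that each such time is isolated. Suppose that one of them, $t_*$, is the limit of others, $s_j\ne t_*$. Choose a sign so that $v=\pm w_2(\cdot,t_*)$ has a positive maximum on $\overline{\Omega(t_*)}$. Since $\Delta v=v$, the set $Z$ of maximum points is a nonempty closed subset of $\Gamma(t_*)$.

Let $\bphi(y,t_*)\in Z$. Hopf's lemma gives $\partial_{\bn}v\ne0$ at this point, so $g\ne0$ there. Hence there is an open arc $A\subset\Gamma^0$ containing $y$ such that $g\ne0$ on $\bphi(A,t)$ for all $t$ near $t_*$.

At $t=t_*$ and $t=s_j$ we have $0=\partial_{\bn}w_1=-gn_1$. For large $j$, the arc $\bphi(A,t)$ is therefore horizontal at these times; that is, $\phi_2(\cdot,t)$ is constant on $A$. Taking difference quotients, we see that $\partial_t\phi_2(\cdot,t_*)=\pm v\circ\bphi(\cdot,t_*)$ is constant on $A$. Thus $\bphi(A,t_*)\subset Z$.

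It follows that $Z$ is also open, so $Z=\Gamma(t_*)$. The closed curve $\Gamma(t_*)$ is then horizontal everywhere, which is impossible.
\end{proof}

\begin{Lemma}\label{lem:average}
For a smooth flow, $\sup_{t\le T}\|\bbG_i(\cdot,t)\|_{L^2(\Omega^0)}\to0$ as $h\to0$. For a transversal flow this quantity is at most $Ch^{1/2}$.
\end{Lemma}

\begin{proof}
Put $V=\partial_s\phi_i=w_i\circ\bphi$. If $\bw(\cdot,s)\equiv0$, then $\bbB_i(\cdot,s)=0$. If $w_i(\cdot,s)\not\equiv0$, then its zero set has area zero, because solutions of $\Delta v=v$ are analytic. By Lemma \ref{lem:hopf}, $\bbB_i=0$ almost everywhere on $\{V=0\}\subset\Omega^0\times(0,T)$.

Let $\psi$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $0<\mu<1$ write $\bbB_i=\psi(V/\mu)\bbB_i+(1-\psi(V/\mu))\bbB_i$. In the first part, integrate by parts using $\omega'(\phi_i/h)=hV^{-1}\partial_s[\omega(\phi_i/h)]$. This gives
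\[
\|\bbG_i(\cdot,t)\|_{L^2(\Omega^0)}\le Ch\mu^{-2}+C\|\bbB_i\mathbf 1_{\{|V|\le2\mu\}}\|_{L^2(\Omega^0\times(0,T))}.
\]
The choice $\mu=h^{1/4}$ and dominated convergence prove the first assertion.

Now assume \eqref{transversal}. The function $\omega'$ has mean zero and bounded variation, so $\omega'(\xi)=\sum_{l\ne0}c_le^{2\pi\mathrm il\xi}$ in $L^2_{\rm loc}$, with $|c_l|\le C/|l|$. As $\sum|l|^{-3/2}<\infty$, it suffices to prove that, for each entry $B$ of $\bbB_i$,
\begin{equation}\label{osc}
\Big\|\int_0^te^{\mathrm i\lambda\phi_i(\cdot,s)}B(\cdot,s)\D s\Big\|_{L^2(\Omega^0)}\le C|\lambda|^{-1/2},\qquad|\lambda|\ge1 .
\end{equation}
Condition \eqref{transversal} means that $|V|+|\partial_sV|+|\nabla V|>0$ on $\overline{\Omega^0}\times[0,T]$. Extend $\phi_i$ and $B$ smoothly. By a partition of unity, we may assume that $B$ is supported in a box on which one of $|V|$, $|\partial_sV|$, $|\partial_1V|$, $|\partial_2V|$ is at least $c$.

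If $|V|\ge c$, integrate by parts in $s$. If $|\partial_sV|\ge c$, use van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein}: on any interval where $|\varphi''|\ge c$,
\[
\Big|\int e^{\mathrm i\lambda\varphi}B\D s\Big|\le C|\lambda|^{-1/2}\big(\|B\|_{L^\infty}+\|B'\|_{L^1}\big).
\]
If $|\partial_jV|\ge c$, use the usual $TT^*$ argument \cite[Ch.~IX, \S1]{Stein}. The square of the left-hand side of \eqref{osc} is at most
\[
\int_0^t\!\!\int_0^t\!\!\int_{\R^2}e^{\mathrm i\lambda(s-s')\bar V(x,s,s')}B(x,s)B(x,s')\D x\D s\D s',
\]
where $\bar V$ is the mean of $V(x,\cdot)$ between $s'$ and $s$. We have $|\partial_j\bar V|\ge c$ on the support of the integrand. Two integrations by parts in $x_j$ bound the inner integral by $C(1+|\lambda||s-s'|)^{-2}$, and \eqref{osc} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
The first three terms of \eqref{upper1} are bounded in \eqref{stab1}. For $y\in\Gamma^0$, the point $\bm\Psi^n(y)$ has height at most $|\bzeta^n(y)|$ over $\Gamma(t_n)$. By Lemma \ref{lem:geometry},
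\[
|\Omega(t_n)\triangle\Omega_\eta^n|\le C\|\bzeta^n\|_{L^1(\Gamma^0)}+Ch^{k+1},
\]
and the trace theorem with \eqref{stab2} completes \eqref{upper1}. The $L^2$ norm of $\be_\phi^n$ is bounded by \eqref{theta} and \eqref{stab2}. Lemma \ref{lem:expansion} now gives \eqref{upper2} with
\[
\varepsilon(h)=Ch^{1/2}+C\sum_{i=1}^2\sup_{t\le T}\|\bbG_i(\cdot,t)\|_{L^2(\Omega^0)},
\]
and Lemma \ref{lem:average} gives the stated properties of $\varepsilon(h)$.\qed

\section{Lower Bounds and Examples}

In this section the parameters satisfy
\begin{equation}\label{parameters2}
k\ge2,\qquad\tau\le C_0h^{k+1/2},\qquad\eta\le C_0h^{k+1/2}.
\end{equation}
Both $\tau$ and $\eta$ may be arbitrarily small, so refining them cannot remove the errors below.

\begin{Theorem}\label{thm:barrier}
Consider a smooth flow and a time $t_*\in[0,T]$ at which $\Gamma(t_*)$ is not critical and contains no line segment. There is $c>0$ such that, under \eqref{parameters2} and for sufficiently small $h$,
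\[
\|\nabla\be_w^n\|_{L^2(\Omega_\eta^n)}\ge ch^{k+1/2}\qquad\text{whenever }|t_n-t_*|\le c .
\]
\end{Theorem}

\begin{Theorem}\label{thm:example}
Let $k\ge2$ and $m\ge2$ be integers, and let $f=0$. There exist $\Omega^0$, $u_d\in C^\infty(\R^2)$, $T>0$ and a smooth flow with these data such that, under \eqref{parameters2} and for sufficiently small $h$,
\[
\max_{0\le n\le N}\|\be_\phi^n\|_{H^1(\Omega^0)}\ge ch^{k+1/m}.
\]
For $m=2$ the flow can be chosen transversal.
\end{Theorem}

The norm in Theorem \ref{thm:barrier} is taken over $\Omega_\eta^n$, so the bound does not rely on the fictitious parts of the cut elements.

\subsection{Proof of Theorem \ref{thm:barrier}}
On an element that is cut only near one corner, the ghost penalty forces the discrete solution to continue the polynomials of the neighboring elements. The interpolant does not do so. We show that there are of order $h^{-1}$ such elements.

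\medskip\noindent\textbf{Choice of an arc.}
Suppose that $\partial_1^{k+1}\bw$ and $\partial_2^{k+1}\bw$ both vanish on $\Gamma(t_*)$. They solve $\Delta v=v$, so they vanish in $\Omega(t_*)$. Then $\bw(\cdot,t_*)$ is a polynomial with $\Delta\bw=\bw$, hence zero, contrary to the hypothesis.

So there are a component $v$ of $\bw$ and an index $i$ such that $\partial_i^{k+1}v\ne0$ on an open arc. This arc is not straight, so it has a subarc on which neither the curvature nor $n_1n_2$ vanishes. The scheme \eqref{scheme}, the spline and the interpolant commute with the symmetries of the grid. We may thus assume that $i=1$ and $n_1,n_2>0$.

There is then a rectangle $I\times I'$ in which, for all $t$ near $t_*$, the domain $\Omega(t)$ is given by $x_2<Y(x_1,t)$. The graph stays away from the horizontal sides of the rectangle, and
\[
c\le-\partial_1Y\le C,\qquad c\le|\partial_1^2Y|\le C,\qquad|\partial_1^{k+1}v|\ge c .
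\]

\medskip\noindent\textbf{Counting corner cuts.}
Let $I_0$ be the middle half of $I$, and let $\delta>0$ be small. Below, $c$ and $C$ are independent of $\delta$, while $h$ is small depending on $\delta$. Call an integer $j$ \emph{good} if $jh\in I_0$ and the fractional part of $Y(jh,t_n)/h$ lies in $(\delta,2\delta)$.

We use van der Corput's estimate for sums \cite[Ch.~1, Theorem 2.7]{KN}. If $|F''|$ is comparable to $\lambda\le1$ on an interval of length $L$, then the sum of $e^{2\pi\mathrm iF(j)}$ over its integers is $\mathcal O(L\lambda^{1/2}+\lambda^{-1/2})$. For each fixed integer $l\ne0$ this gives
\[
\Big|\sum_{jh\in I_0}e^{2\pi\mathrm i\,lY(jh,t_n)/h}\Big|\le C_lh^{-1/2}=o(h^{-1}),
\]
uniformly in $n$. By Weyl's criterion the fractional parts equidistribute as $h\to0$. The number $M$ of good indices therefore satisfies
\begin{equation}\label{count}
M\ge c\,\delta h^{-1}.
\end{equation}

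\medskip\noindent\textbf{The test function.}
For good $j$, let $K_j$ be the element with lower left vertex $z_j=(jh,h\lfloor Y(jh,t_n)/h\rfloor)$, and put $\xi=(x-z_j)/h$. By \eqref{stab1}, \eqref{parameters2} and Lemma \ref{lem:geometry}, the curves $\Gamma_\eta^n$ and $\partial\Omega_*^n$ have height $\mathcal O(h^{3/2})$ over $\Gamma(t_n)$. Hence
\begin{equation}\label{corner}
\{|\xi|<c\delta\}\subset\Omega_\eta^n,\qquad(\Omega_\eta^n\cup\Omega_*^n)\cap\{\xi\in[0,2]^2\}\subset\{|\xi|\le C\delta\}.
\end{equation}
For small $\delta$, it follows that $K_j$ is cut and that its left and lower neighbors are active. Its upper, right and upper right neighbors are inactive.

Let $\chi_j=\xi_1^k\xi_2^{k-1}$ on $K_j$ and $\chi_j=0$ elsewhere. Since $k\ge2$, this function vanishes on the left and lower edges of $K_j$. The sum $\chi$ of the $\chi_j$ over all good $j$ therefore belongs to $V_h^n$ and to $H^1(\Omega_\eta^n\cup\Omega_*^n)$.

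Where $|\xi|\le C\delta$ we have $|\chi_j|+h|\nabla\chi_j|\le C\delta^2$. By \eqref{corner} and \eqref{sliver},
\[
\|\chi\|_{H^1(\Omega_\eta^n\cup\Omega_*^n)}\le C\delta^3M^{1/2},\qquad\int_{\Omega_\eta^n\triangle\Omega_*^n}|\chi|+|\nabla\chi|\D x\le C\delta^2Mh^{k+1}.
\]
On the union of the cut elements, $U_h^n-U^n$ is $\mathcal O(h^{k+1/2})$ in $H^1$, by \eqref{interp} and \eqref{stab1}. Also, $U_h^n$ is bounded in $W^{1,\infty}$. Testing \eqref{scheme} with $\chi$ and using Lemma \ref{lem:residual}, \eqref{stab2} and \eqref{count}, we find
\begin{equation}\label{small}
|\Jh(v_h^n,\chi)|\le C\delta^3M^{1/2}h^{k+1/2}+C\delta^2Mh^{k+1}\le C\delta^2Mh^{k+1}.
\end{equation}

\medskip\noindent\textbf{The penalty of the interpolant.}
Take jumps as the value in $K_j$ minus the value in the neighbor. On the left edge, the only nonzero normal derivative of $\chi_j$ is $\partial_1^k\chi_j=k!\,h^{-k}\xi_2^{k-1}$. Since $\omega^{(k)}(\xi)=(k+1)!\,(\xi-\frac12)$ on $(0,1)$, \eqref{interp} gives
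\[
\llbracket\partial_1^k\hat v^n\rrbracket=h\,\partial_1^{k+1}v^n(z_j)+\mathcal O(h^2).
\]
On the lower edge, only $\partial_2^{k-1}\chi_j$ is nonzero. There $\llbracket\partial_2^{k-1}\hat v^n\rrbracket=\mathcal O(h^3)$, because $\omega^{(k-1)}$ has equal limits at $0$ and $1$. Therefore
\[
\Jh(\hat v^n,\chi_j)=\alpha(k-1)!\,h^{k+1}\partial_1^{k+1}v^n(z_j)+\mathcal O(h^{k+2}).
\]
The leading terms all have the same sign. In view of \eqref{small}, we can fix $\delta$ so small that $e=v_h^n-\hat v^n$ satisfies
\[
|\Jh(e,\chi)|\ge cMh^{k+1}.
\]

Let $P_j$ be the union of $K_j$ and its left and lower neighbors. By \eqref{corner}, each of these elements has a quarter disk of radius $c\delta h$ inside $\Omega_\eta^n$. Scaling and the equivalence of norms on polynomials give
\[
|\Jh(e,\chi_j)|\le C\|\nabla e\|_{L^2(P_j)}\le C_\delta\|\nabla e\|_{L^2(P_j\cap\Omega_\eta^n)} .
\]
The sets $P_j$ have bounded overlap, so $cMh^{k+1}\le C_\delta M^{1/2}\|\nabla e\|_{L^2(\Omega_\eta^n)}$. The theorem follows from \eqref{count}.\qed

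\subsection{Trajectories that follow the grid}

\begin{Lemma}\label{lem:slow}
Consider a smooth flow and a point $x^*\in\Omega^0$ with
\begin{equation}\label{nonzero}
w_2(x^*,0)\ne0,\qquad\partial_1^{k+1}\bw(x^*,0)\ne0 .
\end{equation}
There is $\mu>0$ with the following property. Assume \eqref{parameters2}, let $h$ be small, and let $t_n\le\mu$. Let $P\subset\{|x-x^*|\le\mu\}$ be a rectangle with sides parallel to the axes and width at least $2h$. If $|\phi_1(x,s)-x_1|\le\mu h$ on $P\times[0,t_n]$, then
\[
\|\nabla\be_\phi^n\|_{L^2(P)}\ge(ct_n-Ch)\,h^k|P|^{1/2}-Ct_nh^{k+1/2},
\]
with $c$ and $C$ independent of $P$.
\end{Lemma}

\begin{proof}
Choose an interval $\Lambda\subset(0,1)$ and $\mu>0$ such that $\omega'\ge c$ on the $\mu$-neighborhood of $\Lambda$. By \eqref{nonzero}, we may decrease $\mu$ so that two further properties hold for $|x-x^*|\le\mu$ and $s\le\mu$. First, $|w_2\circ\bphi|\ge c$. Second, some fixed entry of $\bbB_1$ has constant sign and modulus at least $c$.

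By the first property, integration by parts gives $|\bbG_2|\le Ch$ on $P$. By the second, $|\bbG_1(x,t_n)|\ge ct_n$ at the points of $P$ with $x_1/h\in\Lambda+\mathbb Z$. These points fill a fixed fraction of $P$. Now apply Lemma \ref{lem:expansion}.
\end{proof}

If $f=0$, then $u=0$ and the shape gradient is $g=\frac12u_d^2$. All our examples are of this kind.

\begin{Example}\label{ex:disk}
Let $f=0$, $u_d=\sqrt2$ and $T=1$, and let $\Omega^0$ be the unit disk. Write $\mathrm I_0,\mathrm I_1$ for the modified Bessel functions. Disks of radius $R(t)$ form a smooth flow, with
\[
\bw=-\frac{\nabla\mathrm I_0(|x|)}{\mathrm I_1'(R)}=-\frac{\mathrm I_1(|x|)}{|x|\,\mathrm I_1'(R)}\,x,\qquad R'=-\frac{\mathrm I_1(R)}{\mathrm I_1'(R)} .
\]
Each $w_i$ is $x_i$ times a smooth negative function. Hence the flow is transversal, and $|\phi_1(x,s)-x_1|\le C_1s|x_1|$ for some $C_1$. In the power series of $\mathrm I_0(|x|)$, every monomial $x_1^{2a}x_2^{2b}$ has a positive coefficient. So \eqref{nonzero} holds at $x^*=(0,\frac12)$, through the first component of $\partial_1^{k+1}\bw$ for even $k$ and through the second for odd $k$.
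\end{Example}

\subsection{Construction of a degenerate flow}

\begin{Lemma}\label{lem:construction}
For every $m\ge3$ there is a smooth flow with $f=0$ and $0\in\Omega^0$ such that \eqref{nonzero} holds at $x^*=0$, and
\begin{equation}\label{flat}
\partial^\beta w_1(\bphi(0,t),t)=0\qquad\text{for all }|\beta|<m,\quad0\le t\le T .
\end{equation}
\end{Lemma}

\begin{proof}
Since $\partial_2^2w_1=w_1-\partial_1^2w_1$, it suffices to arrange \eqref{flat} for $\beta$ in
\[
\mathcal B=\{\beta:\ |\beta|<m,\ \beta_2\le1\}.
\]
Let $\Omega\ni0$ be a smooth Jordan domain. Differentiating its Neumann function with respect to the pole, we obtain functions $z_\beta$ such that
\[
\partial^\beta v(0)=\int_{\partial\Omega}z_\beta\,\partial_{\bn}v\qquad\text{for all }v\in C^\infty(\overline\Omega)\text{ with }\Delta v=v .
\]
They satisfy $\Delta z_\beta=z_\beta$ in $\Omega\setminus\{0\}$ and $\partial_{\bn}z_\beta=0$ on $\partial\Omega$. We shall use the following fact.
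\begin{equation}\label{independent}
\text{The $z_\beta$ with $\beta_2\le1$ are linearly independent on every open arc of $\partial\Omega$.}
\end{equation}
Indeed, a finite combination $\sum c_\beta z_\beta$ that vanishes on an arc has zero Cauchy data there. Its extension by zero solves the equation across the arc, so it vanishes identically by analyticity. Taking $v=\exp(x_1\cos a+x_2\sin a)$ gives $\sum c_\beta\cos^{\beta_1}a\,\sin^{\beta_2}a=0$ for all $a$. Hence all $c_\beta$ are zero.

\medskip\noindent\textbf{The initial domain.}
Start from a smooth Jordan domain that contains $0$ and has $[-2,2]\times\{1\}$ as part of its upper boundary. Let $\varrho\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$, and replace this segment by the graph
\[
x_2=1+e^{-\nu}\varrho(x_1)\sin\nu x_1 .
\]
We claim that for large $\nu$ no nontrivial combination $z=\sum_{\mathcal B}c_\beta z_\beta$ satisfies $n_1z\ge0$ on the whole boundary.

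Otherwise there are such combinations along a sequence $\nu\to\infty$, with coefficient vectors converging to a unit vector. Each of them vanishes wherever $n_1$ changes sign, in particular above the zeros of $\cos\nu x_1$ in $(-\frac12,\frac12)$. The domains converge in $C^\infty$, and the singular parts of the $z_\beta$ do not depend on the domain. By the Schauder estimates recalled below, the boundary values of the $z_\beta$ converge uniformly. The limit combination thus vanishes on a segment, contradicting \eqref{independent}. Fix a large $\nu$ and call the resulting domain $\Omega^0$.

\medskip\noindent\textbf{The initial shape gradient.}
The vectors $\big(\int_{\Gamma^0}g\,n_1z_\beta\big)_{\beta\in\mathcal B}$, with $g$ smooth and positive, form a convex subset of $\R^{\mathcal B}$. If this set missed the origin, a separating hyperplane would give a nontrivial $z$ with $\int g\,n_1z\ge0$ for all such $g$. This would force $n_1z\ge0$, which we have excluded. So there is a smooth $g_0>0$ for which the solution $\bw$ of \eqref{flow-w} on $\Omega^0$ satisfies $\partial^\beta w_1(0)=0$ for all $\beta\in\mathcal B$.

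Fix $y_0\in\Gamma^0$ with $n_1n_2\ne0$. Perturbing $g_0$ inside the flat piece $(1,2)\times\{1\}$ leaves $w_1$ unchanged. The three numbers
\[
w_2(0),\qquad\partial_1^{k+1}w_2(0),\qquad(\bw\cdot\bn)(y_0)
\]
are nonconstant affine functions of the perturbation. For the first two this follows from \eqref{independent}. For the third, the maximum principle and Hopf's lemma show that nonnegative, nontrivial Neumann data give a solution that is positive on $\overline{\Omega^0}$.

After a small perturbation, $g_0$ is still positive and all three numbers are nonzero. In particular, \eqref{nonzero} holds. Extend $g_0$ to a positive function in $C^\infty(\R^2)$.

\medskip\noindent\textbf{A controlled flow.}
Let $A\ni y_0$ be an open arc on whose closure $n_1$ and $\bw\cdot\bn$ do not vanish. By \eqref{independent} there are $\psi_\beta\in C_c^\infty(A)$ with $\int_A\psi_\beta\,n_1z_{\beta'}=\delta_{\beta\beta'}$ for $\beta,\beta'\in\mathcal B$. For a diffeomorphism $\bm\Phi$ near the identity and $\bm c\in\R^{\mathcal B}$, let $\bw[\bm\Phi,\bm c]$ solve \eqref{flow-w} on $\bm\Phi(\Omega^0)$ with
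\begin{equation}\label{control}
g\circ\bm\Phi=g_0\circ\bm\Phi+\sum_{\beta\in\mathcal B}c_\beta\psi_\beta\qquad\text{on }\Gamma^0 .
\end{equation}

We treat the evolution as an ordinary differential equation for $\bm\Phi$, in the manner of \cite{EM}. Put $\mathbb A=\det(\nabla\bm\Phi)(\nabla\bm\Phi)^{-1}(\nabla\bm\Phi)^{-\top}$. The components of $\bm W(\bm\Phi,\bm c)=\bw[\bm\Phi,\bm c]\circ\bm\Phi$ solve
\begin{align*}
-\operatorname{div}(\mathbb A\nabla W_i)+\det(\nabla\bm\Phi)W_i&=0&&\text{in }\Omega^0,\\
\mathbb A\nabla W_i\cdot\bn&=-(g\circ\bm\Phi)\,(\operatorname{cof}(\nabla\bm\Phi)\bn)_i&&\text{on }\Gamma^0 .
\end{align*}
Let $\mathcal X_r=C^{r,1/2}(\overline{\Omega^0})^2$ for integers $r\ge2$. For $\bm\Phi\in\mathcal X_r$, Schauder theory \cite[\S6.7]{GT} shows that the left-hand sides define an isomorphism from $C^{r,1/2}(\overline{\Omega^0})$ onto $C^{r-2,1/2}(\overline{\Omega^0})\times C^{r-1,1/2}(\Gamma^0)$. The coefficients and the data depend smoothly on $(\bm\Phi,\bm c)$. So $\bm W$ is a smooth map into $\mathcal X_r$.

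The conditions $\partial^\beta w_1[\bm\Phi,\bm c](\bm\Phi(0))=0$, $\beta\in\mathcal B$, form a square affine system for $\bm c$. Its coefficients depend smoothly on $\bm\Phi\in\mathcal X_m$, and at the identity it reads $-\bm c=0$. It therefore has a smooth solution $\bm c(\bm\Phi)$ near the identity, with $\bm c(\mathrm{id})=0$. By the Picard--Lindel\"of theorem,
\[
\partial_t\bphi=\bm W(\bphi,\bm c(\bphi)),\qquad\bphi(\cdot,0)=\mathrm{id},
\]
has a solution near the identity in $\mathcal X_m$ for $|t|\le T_0$. Its velocity satisfies \eqref{flat}.

This solution is $C^\infty$. For $r>m$, differentiate the boundary value problem once, tangentially near $\Gamma^0$, and apply the Schauder estimate of order $r-1$. Recover the remaining normal derivative from the equation. The highest norm of the coefficients enters linearly, so
\[
\|\bm W(\bm\Phi,\bm c)\|_{\mathcal X_r}\le C\big(r,|\bm c|,\|\bm\Phi\|_{\mathcal X_{r-1}}\big)\,\big(1+\|\bm\Phi\|_{\mathcal X_r}\big).
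\]
Induction on $r$ and Gronwall's inequality keep $\bphi$ in every $\mathcal X_r$ on the same time interval.

\medskip\noindent\textbf{The target function.}
It remains to produce the control \eqref{control} from a target that does not depend on time. We have $\bw\cdot\bn\ne0$ on $\bar A$ at $t=0$. For small $T$, the map $(y,t)\mapsto\bphi(y,t)$ is therefore a diffeomorphism of $A\times(-2T,2T)$ onto an open subset of $\R^2$.

Take $\kappa\in C_c^\infty(-2T,2T)$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-T,T]$. On this open set define
\[
\tilde g(\bphi(y,t))=g_0(\bphi(y,t))+\kappa(t)\sum_{\beta\in\mathcal B}c_\beta(\bphi(\cdot,t))\,\psi_\beta(y),
\]
and put $\tilde g=g_0$ elsewhere. Then $\tilde g\in C^\infty(\R^2)$. For small $T$ it is positive, because $\bm c(\mathrm{id})=0$.

The supports of the $\psi_\beta$ have positive distance from $\Gamma^0\setminus A$. For small $T$, trajectories that start in $\Gamma^0\setminus A$ therefore do not reach the support of $\tilde g-g_0$ by time $T$. So $\tilde g$ agrees with \eqref{control} on all of $\Gamma(t)$ for $0\le t\le T$.

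With $f=0$ and $u_d=\sqrt{2\tilde g}$, the map $\bphi$ solves \eqref{flow}. Here $u=0$, and $p$ is smooth by the same Schauder argument.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}
For $m=2$ take Example \ref{ex:disk}. Given a small $t_*>0$, choose $t_n\in[t_*,2t_*]$ and
\[
P=\Big\{x:\ |x_1|\le\frac{\mu h}{2C_1t_*},\quad\frac12\le x_2\le\frac{1+\mu}2\Big\}.
\]
For small $h$, Lemma \ref{lem:slow} applies and gives
\[
\|\nabla\be_\phi^n\|_{L^2(P)}\ge t_n\big(c\,t_*^{-1/2}-C\big)h^{k+1/2},
\]
with $c$ and $C$ independent of $t_*$. Fix $t_*$ so small that the bracket is positive.

For $m\ge3$ take the flow of Lemma \ref{lem:construction}. By \eqref{flat} and Taylor's theorem, for $x$ near $0$,
\[
|\partial_s\phi_1(x,s)|=|w_1(\bphi(x,s),s)|\le C|\bphi(x,s)-\bphi(0,s)|^m\le C|x|^m .
\]
Hence $|\phi_1(x,s)-x_1|\le\mu h$ for all $s\le T$ on a square $P$ of side $ch^{1/m}$ centered at $0$. Choose $t_n$ between $\frac12\min\{\mu,T\}$ and $\min\{\mu,T\}$. Lemma \ref{lem:slow} gives
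\[
\|\nabla\be_\phi^n\|_{L^2(P)}\ge ch^{k+1/m}-Ch^{k+1/2}.
\]
Since $m\ge3$, the first term dominates for small $h$.\qed

\section{Conclusion}

We have determined how far the spatial order in \eqref{old} can be improved for smooth flows, with Gauss--Lobatto interpolants, the extension $\mathsf E$, and $\tau,\eta=\mathcal O(h^{k+1/2})$. If the flow is transversal and its initial boundary is noncritical and contains no line segment, then the maximum over $n$ of the left-hand side has exact order $h^{k+1/2}$. Without transversality it is still $o(h^k)$, but no order greater than $k$ holds for all smooth flows.

The two obstructions have different sources. The limit $k+\frac12$ comes from the ghost penalty on elements that are cut near a corner. The limits $k+\frac1m$ come from interior trajectories that move almost parallel to the grid, and they do not affect the bound \eqref{upper1} for the computed shape.

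We do not claim that the bound on the area $|\Omega(t_n)\triangle\Omega_\eta^n|$ in \eqref{upper1} is sharp. Its exact order, the corresponding results for $k=1$, and the minimal regularity needed for Theorem \ref{thm:upper} are not settled here.

\end{document}
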